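\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Vote}{\mathrm{Vote}}

\begin{document}

\title{A short proof of fast decoding for non-adaptive\\ group testing with inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In group testing with inhibitors, a pool is positive exactly when it holds a defective item and is free of inhibitors. Suppose that $n$ items include at most $d$ defectives and at most $h$ inhibitors, and that at most $e$ outcomes are wrong. Bui, Kuribayashi, Kojima, and Echizen gave two nonrandom, non-adaptive schemes with decoding time $\poly(d,h,e,\log n)$. One finds the defectives. The other also finds the inhibitors, provided that a defective is present. We give a short, self-contained proof of both theorems, under the same hypotheses, with the same order of tests and smaller bounds on the decoding time. One majority vote returns the defectives. The same vote, run on the complements of some further outcomes, returns the inhibitors. The proof uses only Bertrand's postulate and the bound on the number of roots of a polynomial.
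\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing goes back to Dorfman~\cite{dorfman}, who pooled blood samples in order to find a few infected people with few tests. A design is \textit{non-adaptive} if every pool is fixed before any outcome is seen. Motivated by molecular biology, Farach et al.~\cite{farach} added \textit{inhibitors} to the model. These are items that force a negative outcome even when the pool holds a defective.

One may ask for the defectives alone, or for the defectives together with the inhibitors. Chang et al.~\cite{chang} gave error-tolerant non-adaptive schemes for both tasks, and Ganesan et al.~\cite{ganesan} gave randomized schemes with fewer tests in the absence of errors. Their decoders examine every item, so the running time is at least $n$. Bui et al.~\cite[Theorems 4 and 5]{bui} reduced the dependence on $n$ to a power of $\log n$, with nonrandom matrices. These two theorems are the subject of this paper.

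Later work has gone in other directions. The framework of~\cite{framework} extends the approach of~\cite{bui} to further types of items. Cheraghchi and Ribeiro~\cite{cr} gave a simple fast scheme for the model without inhibitors. Mizunuma and Fujiwara~\cite{mf} constructed high-rate matrices for a more general inhibitor model, in which candidates are decided one at a time. We know of no later simplification of the two theorems.

\subsection{Problem definition}

In both problems below, there are at most $d$ defectives and at most $h$ inhibitors among $n$ items, and at most $e$ outcomes are wrong. The measurement matrix must be nonrandom, and any column must be computable in time polynomial in the number of rows.

\begin{problem}
\label{prb:1}
Using few tests, recover the defectives in time $\poly(d,h,e,\log n)$.
\end{problem}

\begin{problem}
\label{prb:2}
Given that a defective is present, do the same for both the defectives and the inhibitors.
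\end{problem}

The assumption in Problem~\ref{prb:2} is also made in~\cite[Section I-B]{bui}. It is necessary, since without a defective the outcomes do not depend on the inhibitors.

\subsection{Problem model}
\label{sub:model}

Throughout, $n\ge2$, $d\ge1$, $h\ge0$, and $e\ge0$ are integers with $d+h\le n$ and $z:=2e+1\le n$. As in~\cite{bui}, put
\[
\lambda=\frac{(d+h)\ln n}{\W((d+h)\ln n)}+z,
\]
where the Lambert function is defined for $x>0$ by $\W(x)\exp(\W(x))=x$. In particular, $\lambda=O((d+h)\log n+z)$.

The items form the set $[n]=\{1,\ldots,n\}$. The defectives and the inhibitors form disjoint sets $D$ and $H$, with $|D|\le d$ and $|H|\le h$. A test is a subset of $[n]$. Its correct outcome is $1$ (positive) if it meets $D$ and avoids $H$, and $0$ (negative) otherwise. An adversary may flip at most $e$ outcomes in total. The rows of the measurement matrix are the indicator vectors of the tests. In running times, a memory access or an arithmetic operation on $O(\log n)$-bit integers has unit cost.

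\subsection{Our contributions}

\textbf{Overview:} We partition the items into cells in $q=\Theta(\lambda)$ ways, called layers. Each cell is tested once per binary digit, so that a lone defective spells out its own index. A cell may vote only for one of its own members, and the items that win a majority of the layers are exactly the defectives.

For the inhibitors, we repeat every test with each \textit{whole} cell of the same layer added to it. Once a defective is known, the decoder looks only at the copies in which the added cell contains that defective. In most layers, a lone inhibitor then spells out its own index in negative outcomes. The first decoder therefore applies unchanged.

\textbf{Comparison:} Table~\ref{tbl:cmp} lists the bounds. The argument in~\cite{bui} imports a construction of generalized disjunct matrices and uses two instances of it. It masks a defective and an inhibitor together, so it needs signatures of double length and a separate algorithm to extract the inhibitor from their combined signature. That algorithm is run against every defective. Each list of candidates then passes through its own filter, which regenerates a column for every candidate.\footnote{The filtering needs care. As printed, Step 13 of Algorithm 2 in~\cite{bui} discards a candidate that lies in any negative test. An inhibitor or an error can place a true defective in such a test.}

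Two changes remove these steps. Leaving the added cell unmasked means that there is no combined signature to take apart. Letting a cell vote only for its own members means that one count, Lemma~\ref{lem:good}, rules out both missed items and false items.

\begin{table}[ht]
\centering
\caption{All four schemes are nonrandom and allow $e$ errors. The last two assume $D\neq\emptyset$.}
\label{tbl:cmp}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Output & Number of tests & Decoding time\\
\hline
\cite[Theorem 4]{bui} & $D$ & $\Theta(\lambda^2\log n)$ & $O(\lambda^5\log n/(d+h)^2)$\\
Theorem~\ref{thm:D} & $D$ & $\Theta(\lambda^2\log n)$ & $O(\lambda^2\log n)$\\
\hline
\cite[Theorem 5]{bui} & $D$ and $H$ & $\Theta(\lambda^3\log n)$ & $O(d\lambda^6\max\{\lambda/(d+h)^2,1\})$\\
Theorem~\ref{thm:H} & $D$ and $H$ & $\Theta(\lambda^3\log n)$ & $O(\lambda^3\log n)$\\
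\hline
\end{tabular}
\end{table}

The ingredients are known, and our contribution is the way they are combined. The cells are those of Kautz and Singleton~\cite{ks}, with the field size chosen essentially as in~\cite{bui}. Unions of cells underlie the matrices of Cheraghchi~\cite{cheraghchi} that are used in~\cite{bui}. Reading an index from bit tests, and checking it against the group that produced it, appears in the work of Cormode and Muthukrishnan~\cite{cm}. Bit tests are combined with disjunct matrices in~\cite{bui0,cr}, and with voting, for sparse recovery, in~\cite{berinde,bis}. Limiting the overlap between an item and the inhibitors is the purpose of the inclusive matrices of~\cite{chang}. Finally, adding a positive pool or a known defective to the tests is a familiar way to expose inhibitors in \textit{adaptive} schemes~\cite{farach,idg}. Preparing a copy for every cell makes this step non-adaptive.

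\section{Preliminaries}
\label{sec:pre}

We write $\log$ for the binary logarithm and fix the following notation.
\begin{itemize}
\item $\mu=\lambda-z$. The definition of $\W$ gives $\mu=\exp(\W((d+h)\ln n))>1$, and hence
\begin{equation}
\label{eq:mu}
\mu\ln\mu=(d+h)\ln n.
\end{equation}
Since $x\ln x$ increases for $x\ge1$ and $d+h\le n$, it follows that $d+h\le\mu\le n$.
\item $q$ is the least prime above $4\lceil\lambda\rceil$. Bertrand's postulate says that $(m,2m]$ contains a prime for every integer $m\ge1$, so $q=\Theta(\lambda)$.\footnote{The prime is fixed with the design. It can be found by direct search in time $\poly(\lambda,\log n)$, since $\lceil\mu\rceil$ is the least positive integer $m$ with $m^m\ge n^{d+h}$. It has $O(\log n)$ bits because $\lambda\le2n$.}
\item $s=\lfloor\log n\rfloor+1$. For $0\le l<s$, the set $B_l$ consists of the items whose binary digit of weight $2^l$ is $1$.
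\end{itemize}
The indices $i,u,w$ always range over $\F_q=\{0,\ldots,q-1\}$, and $l$ ranges over $\{0,\ldots,s-1\}$.

\subsection{Layers and cells}

For an item $j$ with base-$q$ expansion $j=\sum_k c_kq^k$, let $f_j(X)=\sum_k c_kX^k\in\F_q[X]$. \textit{Layer} $i$ partitions the items into the \textit{cells}
\[
C_{i,u}=\{j\in[n] : f_j(i)=u\}.
\]
Every test below belongs to one layer, which is given by its first index.

\begin{definition}
Layer $i$ is \textit{good} for an item $j$ if all outcomes in that layer are correct and the cell $C_{i,f_j(i)}$ contains no element of $(D\cup H)\setminus\{j\}$.
\end{definition}

\begin{lemma}
\label{lem:good}
For every item $j\in[n]$, more than $3q/4$ layers are good.
\end{lemma}

\begin{proof}
Let $j'\ne j$ be an item. Then $f_j-f_{j'}$ is a nonzero polynomial whose degree, by~\eqref{eq:mu}, is at most
\[
\frac{\ln n}{\ln q}\le\frac{\ln n}{\ln\mu}=\frac{\mu}{d+h}.
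\]
So $j'$ shares a cell with $j$ in at most $\mu/(d+h)$ layers. The elements of $(D\cup H)\setminus\{j\}$ therefore spoil at most $\mu$ layers, and the errors spoil at most $e$. Finally, $\mu+e<\lambda<q/4$.
\end{proof}

\subsection{Majority vote}

Algorithm~\ref{alg:vote} is the only decoding routine that we need.

\begin{algorithm}[ht]
\caption{$\Vote(\mathbf r)$}
\label{alg:vote}
\textbf{Input:} an array $\mathbf r=(r_{i,u,l})$ of $q^2s$ bits\\
\textbf{Output:} a set of items
\begin{algorithmic}[1]
\ForAll{$(i,u)\in\F_q^2$}
  \State $j=\sum_l 2^l r_{i,u,l}$.
  \State If $1\le j\le n$ and $f_j(i)=u$, record a vote for $j$.
\EndFor
\State \Return the items with more than $q/2$ votes.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:vote}
Let $K\subseteq[n]$. Suppose that for every item $j\in[n]$, more than $q/2$ layers $i$ satisfy
\begin{equation}
\label{eq:spell}
r_{i,f_j(i),l}=1\iff j\in K\cap B_l\qquad\text{for all } l.
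\end{equation}
Then $\Vote(\mathbf r)$ returns $K$ in time $O(q^2s)$.
\end{lemma}

\begin{proof}
In layer $i$, only the cell with $u=f_j(i)$ can vote for $j$. When~\eqref{eq:spell} holds, this cell reads the number $j$ if $j\in K$, and the number $0\notin[n]$ otherwise. So each item in $K$ gets more than $q/2$ votes, and each other item gets fewer than $q/2$.

A cell takes $O(s)$ operations to form $j$, find its base-$q$ digits, and evaluate $f_j(i)$ by Horner's rule. The votes are at most $q^2$ integers of $s$ bits, so radix sort counts them in time $O(q^2s)$.
\end{proof}

\section{Identification of defective items}
\label{sec:D}

The first theorem answers Problem~\ref{prb:1}.

\begin{theorem}
\label{thm:D}
In the model of Section~\ref{sub:model}, there is a nonrandom $t\times n$ measurement matrix with $t=\Theta(\lambda^2\log n)$ from whose outcomes $D$ is recovered deterministically in time $O(t)$, despite up to $e$ errors. Any column can be generated in time $O(t)$.
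\end{theorem}

\subsection{Encoding and decoding procedures}

Perform the $t=q^2s$ tests
\[
T_{i,u,l}=C_{i,u}\cap B_l.
\]
Let $\mathbf y=(y_{i,u,l})$ be the observed outcomes, and return $\Vote(\mathbf y)$.

\subsection{Correctness}

Let $j$ be any item, and let $i$ be a layer that is good for $j$. The test $T_{i,f_j(i),l}$ contains no defective or inhibitor other than possibly $j$, and it contains $j$ exactly when $j\in B_l$. So it is positive exactly when $j\in D\cap B_l$. This is~\eqref{eq:spell} with $\mathbf r=\mathbf y$ and $K=D$. By Lemmas~\ref{lem:good} and~\ref{lem:vote}, $\Vote(\mathbf y)=D$.

\subsection{Complexity}

Decoding takes time $O(q^2s)=O(t)$. To generate column $j$, compute the bits of $j$ and the $q$ values $f_j(i)$ in time $O(qs)$. Each entry then takes constant time. This proves Theorem~\ref{thm:D}.\hfill$\square$

Since $d+h\le\lambda$, we have $t=O(\lambda^5\log n/(d+h)^2)$. Thus Theorem~\ref{thm:D} implies~\cite[Theorem 4]{bui}.

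\section{Identification of defectives and inhibitors}
\label{sec:H}

The second theorem answers Problem~\ref{prb:2}.

\begin{theorem}
\label{thm:H}
In the model of Section~\ref{sub:model}, there is a nonrandom $v\times n$ measurement matrix with $v=\Theta(\lambda^3\log n)$ from whose outcomes, whenever $D\ne\emptyset$, both $D$ and $H$ are recovered deterministically in time $O(v)$, despite up to $e$ errors. Any column can be generated in time $O(v)$.
\end{theorem}

\subsection{Encoding and decoding procedures}

Perform the tests $T_{i,u,l}$ together with the tests
\[
G_{i,w,u,l}=C_{i,w}\cup T_{i,u,l},
\]
which makes $v=(q^2+q^3)s$ tests in all. Let $y_{i,u,l}$ and $g_{i,w,u,l}$ be the respective observed outcomes.

The decoder computes $D=\Vote(\mathbf y)$ as in Section~\ref{sec:D} and takes its least element $a$. It then sets
\[
r_{i,u,l}=1-g_{i,f_a(i),u,l}
\]
and returns $D$ and $\Vote(\mathbf r)$.

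\subsection{Correctness}

The array $\mathbf y$ has at most $e$ errors, so $D$ is found correctly and $a$ is defective. Let $j$ be any item. By Lemma~\ref{lem:good}, more than $q/2$ layers $i$ are good for both $a$ and $j$. In such a layer, consider the test
\[
G_{i,f_a(i),f_j(i),l}=C_{i,f_a(i)}\cup\bigl(C_{i,f_j(i)}\cap B_l\bigr).
\]
The first part contains the defective $a$ and no inhibitor. The second part contains no inhibitor other than possibly $j$, and it contains $j$ exactly when $j\in B_l$. So the test is negative exactly when $j\in H\cap B_l$. This is~\eqref{eq:spell} with $K=H$. By Lemma~\ref{lem:vote}, $\Vote(\mathbf r)=H$.

\subsection{Complexity}

Reading the outcomes takes time $O(v)$. Forming $\mathbf r$ and running the two votes takes only $O(q^2s)$ further operations. As before, each entry of column $j$ is found in constant time from the bits of $j$ and the values $f_j(i)$. This proves Theorem~\ref{thm:H}.\hfill$\square$

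By~\eqref{eq:mu}, $\ln n\le\mu\ln\mu\le\lambda^2$. Hence $v=O(\lambda^5)$, which is within the bound $O(d\lambda^6\max\{\lambda/(d+h)^2,1\})$. Thus Theorem~\ref{thm:H} implies~\cite[Theorem 5]{bui}.

\section{Conclusion}

Both theorems of Bui et al.\ follow from one count: in more than three quarters of the layers, a given item meets no error and shares its cell with no other defective or inhibitor. Applied to one item, the count identifies the defectives. Applied to an item and a known defective, it identifies the inhibitors. In both cases the decoding time is linear in the number of tests, and the order of that number is the same as in~\cite{bui}.

\end{document}
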